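# THE OPTIMAL REGRET OF ONLINE STACKER CRANE ROUTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Online Stacker Crane problem, point-to-point requests are inserted one at a time into a tour that may not be reordered. Every tour drives the same loaded distance, so we ask how much *empty* travel online insertion forces. For $n$ uniformly random requests in the unit square, the offline optimum drives $\Theta(\sqrt{n\log n})$ empty. We prove that the best online algorithm drives $\Theta(n^{7/12})$. In dimension $d\ge2$ the optimal exponent is $1-\frac1{2d}-\frac1{2d+2}$. The same additive regret is achievable, without samples, for every unknown distribution with independent pickups and drop-offs, and for every density bounded above and below. We also determine the optimal regret in two harder settings. In the plane it is $\Theta(n^{2/3})$ when the horizon is unknown. It is $\Theta(n^{3/4}+k)$ for non-identical distributions with one sample each, of which $k$ are corrupted.

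## 1 INTRODUCTION

A competitive ratio compares total costs, including costs that no algorithm can influence. In pickup-and-delivery routing, this fixed part can be nearly everything. For random requests whose pickups and drop-offs have the same distribution, an optimal tour is loaded for all but a vanishing fraction of its length. Schedules differ only in their *deadheading*, the empty travel from one drop-off to the next pickup.

Anonymous (2027) studies the *Online Stacker Crane problem*, in which each request is inserted into the schedule on arrival and the relative order of earlier requests is final. That paper obtains a competitive ratio of 3.5 in every metric from one sample per request distribution. Its algorithm serves each request by a round trip from an anchor, and its guarantee allows deadheading proportional to the loaded distance. We ask how much deadheading is necessary.

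The difficulty is that a request has two endpoints. Offline, each drop-off needs only a nearby pickup, which is a matching problem in dimension $d$. An online algorithm that fills the slots of a planned tour must match both endpoints at once. This is a matching problem in dimension $2d$, with cost of order $n^{1-1/(2d)}$.

For identically distributed requests one can do polynomially better. Keep $m$ gaps of the tour open, and insert most requests by matching only their pickups, at cost about $m^{-1/d}$ each. To close a gap, wait for one of the $n$ requests to fit both of its ends, at cost about $n^{-1/(2d)}$. The total

$$n\,m^{-1/d}+m\,n^{-1/(2d)}$$

is smallest for $m\asymp n^{(2d+1)/(2d+2)}$, where it has order $n^\gamma$ with

$$\gamma=1-\frac1{2d}-\frac1{2d+2}.$$

We show that this tradeoff can be realized and that no insertion algorithm beats it.

### 1.1 Our Contributions

All locations lie in $[0,1]^d$ for a fixed $d\ge2$. *Regret* is the expected difference between the algorithm's cost and the offline optimum.

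- **Optimal regret for a known horizon.** We give an algorithm with regret $O(n^\gamma)$ for i.i.d. requests from any unknown distribution that dominates a constant multiple of the product of its marginals (Theorem 2). Every algorithm has regret $\Omega(n^\gamma)$ on the uniform distribution, even if it knows the distribution (Theorem 3).
- **Optimal regret for an unknown horizon.** If the tour must be good after every prefix, the optimal regret is $\Theta(n^{d/(d+1)})$. The upper bound holds for every unknown distribution (Theorems 1 and 3).
- **Optimal regret from single samples.** For independent, non-identical requests with one sample each and $k$ corruptions, the optimal regret is $\Theta(n^{1-1/(2d)}+k)$ (Theorem 4). If the average expected trip length is bounded below and $k=o(n)$, this gives competitive ratio $1+o(1)$.

The algorithms run in polynomial time. One case remains open. For a known horizon and i.i.d. requests with arbitrary dependence between pickup and drop-off, we only place the optimal regret between $n^\gamma$ and $n^{d/(d+1)}$.

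**Outline.** Section 3 treats an unknown horizon and supplies the components of the main algorithm, which appears in Section 4. Section 5 gives the matching lower bounds, and Section 6 treats non-identical distributions. All proofs are in the appendix.

### 1.2 Related Work

**Offline and Incremental Routing.** Frederickson et al. (1978) construct Stacker Crane tours by matching drop-offs to pickups and patching the resulting cycles, a device we also use. Treleaven et al. (2012) show that this approach is asymptotically optimal offline for random Euclidean requests. The planar rate $\sqrt{n\log n}$ comes from Ajtai et al. (1984). The analysis of insertion goes back to Rosenkrantz et al. (1977), and our model is that of Anonymous (2027). It differs from online TSP with fixed array positions (Abrahamsen et al., 2024; Azar et al., 2026). We know of no earlier regret bounds for Stacker Crane insertion.

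**Dynamic Spatial Matching.** The closest technical work is Kanoria (2021). It shows that a continually replenished stock of $m$ servers can serve uniform demand at cost $O(m^{-1/d})$ per request. Lemma 3 is a version of that hierarchical result for arbitrary point sets, using the median partition of Karp (1977). The exponent $d/(d+1)$ appears in capacity planning (Besbes et al., 2022; Kanoria, 2021), and the uniform case of Theorem 1 essentially follows from Kanoria's theorem. The main new ingredients here are the procedure that closes gaps without disturbing the stock, and the lower bounds for arbitrary insertion algorithms.

**Stochastic and Sample-Augmented Matching.** Lemma 2 combines assignment by optimal transport (Gupta et al., 2019; Chen et al., 2026) with the backward exchangeability argument of conformal prediction (Vovk et al., 2005). The upper bound in Theorem 4 is a direct reduction to the matching algorithm of Gupta & Lewi (2012), as analyzed by Li et al. (2026).

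## 2 PRELIMINARIES

**Requests and regret.** Let $Q=[0,1]^d$ with the Euclidean distance. Requests $(s_i,t_i)\in Q\times Q$ arrive in the order $i=1,\dots,n$. Each is inserted immediately into a cyclic order, preserving the order of earlier requests. The deadheading of a cyclic order $\pi$ is

$$D(\pi)=\sum_j|t_{\pi(j)}-s_{\pi(j+1)}|.$$

Loaded distances cancel, so the regret is $\mathbb E[D(\mathrm{ALG})-D(\mathrm{OPT})]$.

**Distributions.** Until Section 6, requests are i.i.d. from a distribution $P$ with pickup marginal $\alpha$ and drop-off marginal $\beta$. We call $P$ *$\kappa$-spread* if $P\ge\kappa\,(\alpha\otimes\beta)$ as measures. Independent endpoints give $\kappa=1$, and a density with values in $[c,C]$ gives $\kappa=c/C^2$. Implicit constants depend only on $d$ and, where it appears, $\kappa$.

**Transport.** For measures $A,B$ of equal finite mass, $W(A,B)$ is the minimum cost of transporting $A$ to $B$. We identify multisets with counting measures. By Kantorovich–Rubinstein duality, $W(A,B)$ is the maximum of $\int f\,d(B-A)$ over 1-Lipschitz $f$, so it is a norm of $A-B$. We use two standard facts.

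- **(F1)** Any $r$ points of $Q$ have a tour of length $O(r^{1-1/d})$, computable in polynomial time (Few, 1955).
- **(F2)** A multiset $Z$ of $r$ i.i.d. points from any distribution $\mu$ on $Q$ satisfies $\mathbb E\,W(Z,r\mu)=O(r^{1-1/d}\log(r+1))$ (Fournier & Guillin, 2015).

**Excess.** When $\alpha\ne\beta$, even the optimum has linear deadheading. To discount it, fix a 1-Lipschitz $f$ with $\int f\,d(\alpha-\beta)=W(\beta,\alpha)$. This function is used only in the analysis. The *excess* of a move from $u$ to $v$ is

$$e(u,v)=|u-v|+f(u)-f(v).$$

It lies in $[0,2|u-v|]$ and satisfies the triangle inequality. The empty legs of $\pi$ have total excess $D(\pi)+\sum_i(f(t_i)-f(s_i))$. This quantity is nonnegative for the optimal order, so

$$D(\pi)-D(\mathrm{OPT})\le\text{total excess of }\pi.\tag{1}$$

The excess of an optimal transport is $e(A,B)=W(A,B)+\int f\,d(A-B)$. It also satisfies the triangle inequality and is at most $2W(A,B)$. By the choice of $f$, we have $e(\beta,\alpha)=0$.

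**Lanes.** A *lane* is an initially empty, contiguous block of the schedule. It has a *start* and a *target* in $Q$, and a *head* that begins at the start. The algorithm may *move* the head at any time. A head at $s_i$ may *serve* request $i$: the request is appended to the lane, and the head jumps to $t_i$ at no charge. A lane is *finished* by moving its head to its target, and is *open* until then.

**Lemma 1.** *When a group of $m$ lanes with starts $S$ and targets $Y$ is opened, the lanes can be ordered so that, once they are finished, their contribution to the excess of the tour is at most*

$$e(Y,S)+O(m^{1-1/d})+\text{the total excess of their moves}.$$

*Also, for any $n$ requests with pickups $S$ and drop-offs $Y$, one can compute an order with deadheading at most $W(Y,S)+O(n^{1-1/d})\le D(\mathrm{OPT})+O(n^{1-1/d})$.*

## 3 ROUTING WITH AN UNKNOWN HORIZON

We first convert points from an unknown distribution into exactly uniform labels. In the next two lemmas, $z_1,\dots,z_r\in Q$ is a fixed list and $\nu$ is its empirical distribution.

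**Lemma 2 (Labels).** *Let $X_1,\dots,X_N$ be i.i.d. from an unknown distribution $\mu$ on $Q$. One can assign labels $A_i\in[r]$ online so that the labels are i.i.d. uniform and*

$$\mathbb E\sum_i|X_i-z_{A_i}|\le N\,W(\mu,\nu)+O(N^{1-1/d}\log(N+1)).$$

A *pool* on the list is a set of $q$ heads. In step $i$ it must move one head to $z_{A_i}$ and release it. It then receives a head at $z_{B_i}$.

**Lemma 3 (Pools).** *Let $r$ be a power of two, let $12\le q\le r$, and let the pairs $(A_i,B_i)$ be i.i.d. uniform on $[r]^2$. There are an initial placement and an online rule whose moves over $N$ steps have expected total length $O(Nq^{-1/d})$. The initial and final multisets $C$ of head positions both satisfy*

$$\mathbb E\,W(C,q\nu)=O(Nq^{-1/d}+q^{1-1/d}\log^2q).$$

Take $r$ earlier requests as a *reference*. List their pickups as $a_1,\dots,a_r$ and their drop-offs as $b_1,\dots,b_r$, so that $b_u\mapsto a_u$ is a minimum-cost matching. Keep a *pickup pool* on the first list and a *drop-off pool* on the second, with $q$ heads each.

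**Algorithm 1: Standard step for request $(s_i,t_i)$**

1. Use Lemma 2 to compute a label $A_i$ for $s_i$ on the list $a$, and a label $B_i$ for $t_i$ on the list $b$. Draw an independent uniform $U_i\in[r]$.
2. The pickup pool releases a head at $a_{A_i}$. The drop-off pool releases a head at $b_{U_i}$.
3. *Service.* The first head moves to $s_i$, serves the request, moves to $b_{B_i}$, and enters the drop-off pool.
4. *Crossing.* The second head moves to $a_{U_i}$ and enters the pickup pool.

**Analysis of Algorithm 1.** The labels $A_i$ and $B_i$ may be dependent. However, the pools see the pairs $(A_i,U_i)$ and $(U_i,B_i)$, so Lemma 3 applies to each. For $12\le q\le\min(N,r)$, put

$$\eta=Nq^{-1/d}+N^{1-1/d}\log N+Nr^{-1/d}\log r+q^{1-1/d}\log^2q.$$

**Lemma 4.** *In $N$ standard steps, the crossings have expected total excess $O(\eta)$, and all other moves have expected total length $O(\eta)$. At the beginning and the end, the two pools are within expected $W$-distance $O(\eta)$ of $q\alpha$ and $q\beta$, respectively.*

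Running standard steps in epochs of doubling length gives the first guarantee.

**Theorem 1.** *There is an online algorithm, knowing neither $P$ nor the horizon, whose tour after $n$ requests has expected total excess $O(n^{d/(d+1)})$ for every $P$ and $n$. In particular, its regret is $O(n^{d/(d+1)})$.*

## 4 ROUTING WITH A KNOWN HORIZON

Theorem 1 pays a constant to finish each lane. We now finish lanes with well-chosen requests, which lets us afford many more lanes.

### 4.1 Closing Lanes via Spare Heads

The first ingredient selects those requests.

**Lemma 5 (Selection).** *Let $P$ be $\kappa$-spread, and suppose $q(1+\log_2N)^2\le\kappa N/32$. Let $(x_w,y_w)$, $w\in[q]$, be i.i.d. from $\alpha\otimes\beta$. From an independent stream of at least $N/2$ requests, one can select online a distinct request $i(w)$ for every $w$, without knowing $P$, so that*

$$\mathbb E\sum_w\big(|x_w-s_{i(w)}|+|t_{i(w)}-y_w|\big)=O(qN^{-1/(2d)}).$$

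Deleting the selected requests would bias the stream seen by the pools. We therefore let the pools process them too. The head released for a selected request is set aside, and a *spare* head, placed in advance near the drop-off, enters the drop-off pool instead.

Let $m=\lfloor n^{(2d+1)/(2d+2)}\rfloor$, let $r$ be the least power of two with $r\ge m\log^dn$, and let $n_0=r+12m$. We may assume that $n$ is large. Set

$$q_0=m,\qquad q_{j+1}=\lfloor3q_j/4\rfloor,\qquad N_j=\big\lfloor\tfrac14(3/4)^j(n-n_0)\big\rfloor.$$

**Algorithm 2: Routing with gradual closing**

*Initialization.* Serve the first $n_0$ requests in lanes of their own, using Theorem 1. Use $r$ of them as the reference, and split the rest by index into three sets of size $4m$. Open $4m$ lanes whose starts are the drop-offs of the first set and whose targets are the drop-offs of the second. Call the pickups of the third set *parking points*.

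*Phases.* For each $j\ge0$ with $(3/4)^j\ge n^{-1/2}$, write $q=q_j$ and $N=N_j$. Process the next $N$ requests as follows, restarting the labeling and the pools.

1. **Assign roles.** Finish at most three lanes so that exactly $4q$ remain open. Take the next $q$ unused parking points $x_1,\dots,x_q$, and draw $U_1,\dots,U_N$. By a minimum-cost matching, move the heads to:
   - the $2q$ initial positions of the two pools;
   - the points $a_{U_1},\dots,a_{U_q}$, where they become *spares*;
   - the points $x_1,\dots,x_q$, where they *wait*.

   Let $y_w$ be the target of the lane waiting at $x_w$.
2. **Prepare the spares.** Run standard steps for the first $q$ requests, but replace each crossing by an exchange. The spare at $a_{U_i}$ enters the pickup pool, and the head released at $b_{U_i}$ becomes a spare. Afterwards, move the spares to $y_1,\dots,y_q$ by a minimum-cost matching.
3. **Close the waiting lanes.** Apply Lemma 5 to the other $N-q$ requests. Unselected requests get standard steps. If request $i$ is selected for $w$, replace only the service part of its step:
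   - the lane waiting at $x_w$ serves the request and finishes at $y_w$;
   - the head released at $a_{A_i}$ moves to $x_w$ and stays there;
   - the spare at $y_w$ moves to $b_{B_i}$ and enters the drop-off pool.

*Termination.* Finish all open lanes, and put the remaining requests in one new lane.

### 4.2 Analysis of the Closing Algorithm

Each phase finishes a quarter of its lanes, while its pools see exactly the releases and arrivals of $N$ standard steps. Step 2 takes the spares from the pickup distribution to the drop-off distribution by omitting $q$ crossings. Moving them there directly could incur excess $\Theta(q)$.

Let $\tau_j=N_jq_j^{-1/d}+q_jN_j^{-1/(2d)}$ and $\tau_{-1}=\tau_0$.

**Lemma 6.** *The moves in phase $j$ have expected total excess $O(\tau_{j-1}+\tau_j)$.*

These costs decrease geometrically, which yields the main upper bound.

**Theorem 2.** *For $n$ i.i.d. requests from any unknown $\kappa$-spread distribution, Algorithm 2 has regret $O\big(n^{1-\frac1{2d}-\frac1{2d+2}}\big)$.*

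## 5 LOWER BOUNDS

An arbitrary algorithm need not use lanes, and it may reopen any part of its tour. We recover the tradeoff from the arrival times along its final tour.

Let $P$ be uniform on $Q\times Q$, let $n\ge3$, and fix any online algorithm. A *gap* is the empty trip between two consecutive requests of the current order. The gaps at time $n$ are the *legs*, and $D$ is their total length. Define

$$G(\lambda)=\max_{i\le n}\ \mathbb E[\text{number of gaps longer than }\lambda\text{ after }i\text{ requests}].$$

A request is a *peak* if both of its final neighbors arrived earlier, and a *valley* if both arrived later. Peaks and valleys alternate around the tour, so there are equally many of each. Call this number $V$.

A cheap tour has few peaks, and it never had many long gaps.

**Lemma 7.** *For $\delta=\frac12(2n)^{-1/(2d)}$, both $\mathbb EV$ and $G(\delta)$ are at most $4\,\mathbb ED/\delta+O(\sqrt n)$.*

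On the other hand, having few peaks and few long gaps makes ordinary insertions expensive.

**Lemma 8.** *For all $\lambda,\varepsilon>0$,*

$$n-1\le n(6\lambda)^d+G(\lambda)+2\,\mathbb EV+4n(2\varepsilon)^dG(\lambda)+2\,\mathbb ED/\varepsilon.$$

Together, these lemmas show that Theorems 1 and 2 are tight.

**Theorem 3.** *For uniform requests, every randomized online algorithm, even one that knows $P$ and $n$, has*

*(a) regret $\Omega\big(n^{1-\frac1{2d}-\frac1{2d+2}}\big)$ after $n$ requests, and*

*(b) regret $\Omega(n^{d/(d+1)})$ after $i$ requests, for some $i\le n$.*

## 6 NON-IDENTICAL DISTRIBUTIONS AND CORRUPTED SAMPLES

Now request $i$ is drawn independently from an arbitrary distribution $P_i$. The algorithm receives one independent sample from each $P_i$ in advance. An adversary replaces at most $k\le n$ samples, and may do so after seeing all samples and requests.

In this model it is optimal to fill the slots of a planned tour. The hard instance is a commute, in which all outbound trips arrive before all return trips.

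**Theorem 4.** *The minimax regret in this model is $\Theta(n^{1-1/(2d)}+k)$. The algorithm need not know $k$. The lower bound $\Omega(n^{1-1/(2d)})$ holds even when all the distributions are known.*

## A PROOFS FOR LANES AND ALGORITHM 1

**Proof of Lemma 1.** Link the targets to the starts by a minimum-cost matching. This arranges the lanes in cycles, and the links have excess $e(Y,S)$. Choose one start in each cycle and take a tour through the chosen points, using (F1). Follow this tour, traversing each cycle when its chosen point is reached. This fixes the order of the lanes before they serve any request.

Once the lanes are finished, the traversal is a closed walk serving all their requests. Shortcutting consecutive empty moves does not increase its excess. Appending the group to earlier groups adds $O(1)$.

For the second statement, give each request its own lane, with its pickup as start and its drop-off as target. Apply the same construction, measuring length. Every cyclic order matches drop-offs to pickups, so $W(Y,S)\le D(\mathrm{OPT})$. □

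**Proof of Lemma 2.** Let $\mu_i$ be the empirical distribution of $X_1,\dots,X_i$. Compute a coupling of $\mu_i$ with the uniform distribution on $[r]$ that minimizes the mean of $|x-z_u|$, choosing it as a function of $\mu_i$ alone. Draw $A_i$ from its conditional distribution given $x=X_i$.

Condition on $\mu_i$ and on all points and labels with index greater than $i$. The later labels depend on $X_1,\dots,X_i$ only through $\mu_i$. By exchangeability, $X_i$ therefore has conditional law $\mu_i$, and $(X_i,A_i)$ has the law of the coupling. Thus $A_i$ is uniform and independent of $(A_{i+1},\dots,A_N)$, which shows that the labels are i.i.d. Moreover,

$$\mathbb E|X_i-z_{A_i}|=\mathbb E\,W(\mu_i,\nu)\le W(\mu,\nu)+\mathbb E\,W(\mu_i,\mu).$$

Sum over $i$ and apply (F2). □

**Proof of Lemma 3.** Choose $h$ with $12\cdot2^h\le q<24\cdot2^h$.

*The tree.* Build a binary tree of boxes with root $Q$ and height $h$. Cycle through the coordinates by depth, and split each box at a median so that its list points are divided equally. Ties are divided arbitrarily.

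Consider the sum, over one level, of the side lengths in a given coordinate. Splitting in that coordinate preserves the sum, and splitting in another doubles it. Hence

$$2^{-\ell}\sum_{v\text{ at depth }\ell}\operatorname{diam}(v)\le d\,2^{-\lfloor\ell/d\rfloor}\le2d\,2^{-\ell/d}.\tag{2}$$

Put 12 heads in each leaf. Place the other heads independently according to $\nu$, and never use them. The counts below exclude these idle heads.

*The rule.* For a node $v$ at depth $\ell<h$, let $I_v$ be the number of heads in its left child minus the number in its right child. Between steps we maintain

$$|I_v|\le\theta_\ell:=4(3/2)^{h-\ell}.$$

A leaf with ancestors $v_0,\dots,v_{h-1}$ holds $12+\sum_\ell\pm2^{\ell-h}I_{v_\ell}$ heads. The sum has absolute value less than $4\sum_{j\ge1}(3/4)^j=12$. Every leaf therefore holds between 1 and 23 heads, and we release a head from the leaf of $z_{A_i}$.

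After receiving the new head, restore the invariant from the root downward. While $|I_v|>\theta_\ell$, *transfer* a head from the fuller child of $v$ to the emptier child. Find the source leaf by always descending to the fuller child, and the destination leaf by always descending to the emptier child. Break ties by fair coins.

*Counting transfers.* Let $\Phi_\ell$ be the sum of $I_v^2$ over depth $\ell$, initially zero. It changes in three ways.

- A release and an arrival add two independent, uniformly signed coordinate vectors to $(I_v)_v$. This raises $\Phi_\ell$ by 2 in expectation.
- A transfer at a node $v$ of depth $\ell$ lowers $\Phi_\ell$ by $4|I_v|-4\ge3\theta_\ell$.
- A transfer at a smaller depth changes two of the values $I_v$. Each moves one step toward zero, or from $0$ to $\pm1$. This raises $\Phi_\ell$ by at most 2.

Let $M_\ell$ be the expected number of transfers at depth $\ell$. After $N$ steps,

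$$\mathbb E\Phi_\ell+3\theta_\ell M_\ell\le2N+2\sum_{j<\ell}M_j.$$

Since $\sum_j1/\theta_j<1/2$, induction on $\ell$ gives $M_\ell\le N/\theta_\ell$ and $\mathbb E\Phi_\ell\le3N$.

The law of the counts and transfers is invariant under tree automorphisms. So each node at depth $\ell$ has $2^{-\ell}M_\ell$ expected transfers, and ends with $\mathbb E|I_v|\le\sqrt{3N2^{-\ell}}$.

*Movement.* By (2), the releases and transfers have expected total length at most

$$2dN2^{-h/d}+\sum_{\ell<h}2d\,2^{-\ell/d}\frac N{\theta_\ell}=O(Nq^{-1/d}),$$

because $2^{1/d}\le\sqrt2<3/2$.

*Configurations.* To transport $C$ to $q\nu$, first spread each leaf's heads evenly over its list points. This costs $O(q^{1-1/d})$ by (2). Then work upward, moving mass $|I_v|/2$ within each box $v$ to equalize its two children. Initially this second part is free. At the end its expected cost is

$$O\Big(\sum_{\ell<h}2^{\ell-\ell/d}\sqrt{N2^{-\ell}}\Big)=O(\sqrt N\,q^{1/2-1/d}\log q)=O(Nq^{-1/d}+q^{1-1/d}\log^2q),$$

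by the AM–GM inequality. The idle heads contribute $O(q^{1-1/d}\log q)$ by (F2). □

**Proof of Lemma 4.** Let $\hat\alpha,\hat\beta$ be the empirical distributions of the two reference lists. By (F2), both $\mathbb E\,W(\alpha,\hat\alpha)$ and $\mathbb E\,W(\beta,\hat\beta)$ are $O(r^{-1/d}\log r)$. Given the reference, a crossing has expected excess

$$e(\hat\beta,\hat\alpha)\le2W(\hat\beta,\beta)+e(\beta,\alpha)+2W(\alpha,\hat\alpha),$$

and the middle term is zero. Lemma 2 bounds the service moves, and Lemma 3 bounds the moves inside the pools. The claim about configurations follows from Lemma 3, the triangle inequality, and $q\le N$. □

**Proof of Theorem 1.** Serve the first 64 requests arbitrarily. For each power of two $N\ge64$, serve requests $N+1,\dots,2N$ by standard steps. Use the first $N$ requests as the reference, and take $q=\lceil N^{d/(d+1)}\rceil$. For this epoch, open $2q$ new lanes whose starts and targets are the initial pool positions.

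Excess is nonnegative, so the moves of a partial epoch have no more excess than those of a complete one. Finishing the lanes at any moment costs $O(q)$. By Lemmas 1 and 4, the epoch contributes $O(\eta+q)=O(N^{d/(d+1)})$ in expectation. Sum over the powers of two below $n$ and apply (1). □

## B PROOFS FOR ALGORITHM 2

**Proof of Lemma 5.** Let $J=\lfloor(\log_2N)/(2d)\rfloor$. Use stages $g=0,\dots,J$ of lengths $L_g=\lfloor N/(4(g+1)^2)\rfloor$. Their total length is less than $N/2$, and the hypothesis gives

$$L_g\ge\frac N{8(g+1)^2}\ge\frac{4q}\kappa.$$

In stage $g$, partition $Q\times Q$ into grid cells of side $2^{g-J}$. When a request shares a cell with an unserved pair, select it for one such pair. Stage $J$ has one cell and at least $q$ requests, so every pair is eventually served.

Fix a pair and condition on its stage-$g$ cell, which has $(\alpha\otimes\beta)$-mass $p$. Let $K$ count the other pairs in this cell, served or not. Let $T$ count the stage-$g$ requests in the cell. If the fixed pair is unserved after stage $g$, then $T\le K$. The two counts are independent and the cell has $P$-mass at least $\kappa p$, so

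$$\Pr[T\le K]\le\mathbb E\,2^{K-T}\le(1+p)^q(1-\kappa p/2)^{L_g}\le\exp(-\kappa pL_g/4).$$

There are at most $N4^{-dg}$ cells, and $p\exp(-\kappa pL_g/4)\le4/(\kappa L_g)$. Hence the pair is unserved after stage $g$ with probability at most $32(g+1)^24^{-dg}/\kappa$.

A selection in stage $g$ costs at most $2\sqrt d\,2^{g-J}$. The expected cost per pair is therefore at most

$$2\sqrt d\,2^{-J}\Big(1+\frac{32}\kappa\sum_{g\ge0}2^{g+1}(g+1)^24^{-dg}\Big)=O(N^{-1/(2d)}).\qquad\square$$

**Proof of Lemma 6.** We have $(3/4)^jm-4\le q_j\le(3/4)^jm$. Thus the $4m$ parking points suffice, and uniformly over the phases,

$$q_j=\Theta((3/4)^jm),\qquad N_j=\Theta((3/4)^jn).\tag{3}$$

In particular, $q=\Omega(n^{1/3})$ and $N/q=\Theta(n^{1/(2d+2)})$. The size conditions of Lemmas 4 and 5 therefore hold for large $n$. Since also $r\ge q\log^dn$, we have $\eta=O(Nq^{-1/d})=O(\tau_j)$.

*The waiting pairs.* The targets are i.i.d. from $\beta$. They are independent of the reference, the starts, the parking points, the later requests, and the random coins. They affect the order of the $4m$ lanes, but no decision about the heads of these lanes uses that order. Such decisions read a lane's target only when the lane begins waiting or is finished. Every waiting lane is finished within its phase.

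We may therefore reveal the targets only at those moments. Given $x_1,\dots,x_q$ and the roles assigned in Step 1, the targets $y_w$ are i.i.d. from $\beta$. So the pairs $(x_w,y_w)$ are i.i.d. from $\alpha\otimes\beta$, and they are independent of this phase's requests. Lemma 5 applies.

*Steps 2 and 3.* Every request is labeled, and the pools release and receive heads at the same points as in standard steps. The bounds of Lemma 4 therefore still hold. Omitting crossings only lowers the excess.

The multisets $\{b_{U_1},\dots,b_{U_q}\}$ and $\{y_1,\dots,y_q\}$ are both within expected distance $O(\eta)$ of $q\beta$, by (F2). So moving the spares costs $O(\eta)$.

For a request $i$ selected for $w$, the replacement moves have total length at most

$$|a_{A_i}-s_i|+|t_i-b_{B_i}|+2\big(|x_w-s_i|+|t_i-y_w|\big).$$

The first two terms are the standard service moves. By Lemma 5, the remaining terms sum to $O(qN^{-1/(2d)})$ in expectation. Thus Steps 2 and 3 have expected excess $O(\tau_j)$.

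*Step 1.* Suppose $j\ge1$, and put $q'=q_{j-1}$. At the end of the previous phase, the open heads are those of the two pools and $q'$ heads at that phase's parking points. By Lemma 4 and (F2), they are within expected distance $O(\tau_{j-1})$ of $2q'\alpha+q'\beta$.

Finishing $3q'-4q\le3$ lanes costs $O(1)$. Since $W$ is a norm of the difference of its arguments, the remaining heads are within expected distance $O(\tau_{j-1})$ of

$$A=(4q-q')\alpha+q'\beta.$$

For $j=0$ the same holds with $q'=4q$, because the starts are i.i.d. from $\beta$.

By Lemma 4 and (F2), the destinations in Step 1 are within expected distance $O(\tau_j)$ of $B=3q\alpha+q\beta$. Since $q'\ge q$,

$$e(A,B)=(q'-q)\,e(\beta,\alpha)=0.$$

The triangle inequality bounds the expected excess of the matching by $O(\tau_{j-1}+\tau_j)$. □

**Proof of Theorem 2.** By Theorem 1, the first $n_0=O(m\log^dn)$ requests contribute expected excess $O(n_0^{d/(d+1)})$. This is $o(n^\gamma)$ because

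$$\frac{d(2d+1)}{2(d+1)^2}<\frac{2d^2-1}{2d(d+1)}=\gamma,$$

an inequality equivalent to $d^2>d+1$.

Opening the $4m$ lanes contributes $O(m^{1-1/d}\log m)=o(n^\gamma)$, by Lemma 1 and (F2). Both $nm^{-1/d}$ and $mn^{-1/(2d)}$ are $\Theta(n^\gamma)$, so (3) gives $\tau_j=O((3/4)^{j/2}n^\gamma)$. By Lemma 6, the phases contribute $O(n^\gamma)$ in total.

At termination, $O(\sqrt n)$ lanes and requests remain, and each contributes $O(1)$. Since $\gamma>1/2$, inequality (1) completes the proof. □

## C PROOFS OF THE LOWER BOUNDS

We repeatedly use that a ball of radius $\rho$ has volume at most $(2\rho)^d$, and that each request is independent of the order into which it is inserted. Also, if a request's final neighbor arrived before it, the two were already adjacent when the request was inserted.

**Proof of Lemma 7.** Consider the gaps longer than $\delta$ at any fixed time. At most $D/\delta$ of them survive as legs. Each of the others later receives requests, and the last request it receives is a peak. Distinct gaps give distinct peaks, so

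$$G(\delta)\le\mathbb EV+\mathbb ED/\delta.\tag{4}$$

No two peaks are adjacent, so at most $D/\delta$ peaks have an incident leg longer than $\delta$. The expected number of requests with $|s_i-t_i|\le3\delta$ is at most $n(6\delta)^d=O(\sqrt n)$.

Every other peak was inserted into a gap from some $x$ to some $y$ with $|x-s_i|\le\delta$ and $|t_i-y|\le\delta$. As $|s_i-t_i|>3\delta$, that gap was longer than $\delta$. A fresh request fits a given gap this closely with probability at most $(2\delta)^{2d}=1/(2n)$. Summing over requests and gaps gives

$$\mathbb EV\le\mathbb ED/\delta+O(\sqrt n)+G(\delta)/2.$$

Together with (4), this yields $\mathbb EV\le3\,\mathbb ED/\delta+O(\sqrt n)$ and $G(\delta)\le4\,\mathbb ED/\delta+O(\sqrt n)$. □

**Proof of Lemma 8.** Call a gap *long* if its length exceeds $\lambda$. Let $I$ count the insertions into long gaps. Let $S$ count the requests with $|s_i-t_i|\le3\lambda$, so that $\mathbb ES\le n(6\lambda)^d$.

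An insertion into a long gap lowers the number of long gaps by at most one. Any other insertion cannot lower it. If $|s_i-t_i|>3\lambda$, such an insertion raises it, because the two new gaps have total length greater than $2\lambda$. So there are at least $(n-1-S-I)-I$ long gaps at time $n$, and

$$n-1\le n(6\lambda)^d+G(\lambda)+2\,\mathbb EI.\tag{5}$$

Take a request counted by $I$ that is not a valley. A leg joins it to an earlier request at one end of the long gap it entered. Each leg has only one later endpoint, so this leg is longer than $\varepsilon$ for at most $D/\varepsilon$ such requests. For the others, $s_i$ was within $\varepsilon$ of the beginning of a long gap, or $t_i$ was within $\varepsilon$ of the end of one. Therefore

$$\mathbb EI\le\mathbb EV+\mathbb ED/\varepsilon+2n(2\varepsilon)^dG(\lambda).$$

Substitute this into (5). □

**Proof of Theorem 3.** By Lemma 1 and (F2), the expected optimal deadheading of every prefix is $O(n^{1-1/d}\log n)$. This is negligible in both claims, so it suffices to bound the algorithm's deadheading from below.

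(a) Put $m=n^{(2d+1)/(2d+2)}$. Since $\delta m=\Theta(n^\gamma)$, we may assume $\mathbb ED\le\delta m$. For large $n$, Lemma 7 then gives $\mathbb EV\le5m$ and $G(\delta)\le5m$. Apply Lemma 8 with $\lambda=\delta$ and $(2\varepsilon)^d=1/(40m)$:

$$n-1\le o(n)+n/2+2\,\mathbb ED/\varepsilon.$$

Hence $\mathbb ED=\Omega(nm^{-1/d})=\Omega(n^\gamma)$.

(b) Put $m=n^{d/(d+1)}$. We may assume that the expected deadheading is at most $m$ at every time $i\le n$. Then $G(1/12)\le12m$. Lemma 7 gives $\mathbb EV=O(mn^{1/(2d)})$, which is $o(n)$ because $d\ge2$. Apply Lemma 8 with $\lambda=1/12$ and $(2\varepsilon)^d=1/(96m)$:

$$n-1\le n/4+o(n)+n/2+2\,\mathbb ED/\varepsilon.$$

Hence $\mathbb ED=\Omega(nm^{-1/d})=\Omega(m)$. □

## D PROOF OF THEOREM 4

**Upper bound.** Order the given samples by the second part of Lemma 1. Match each arriving request to an unused sample, and insert it in that sample's position. Let $M$ be the total distance between matched pickups and between matched drop-offs. Passing between corresponding orders of samples and requests changes the deadheading by at most $M$. Hence

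$$D(\mathrm{ALG})\le D(\mathrm{OPT})+2M+O(n^{1-1/d}).$$

We use the following case of Li et al. (2026, Lemma 3.2). Consider a complete $\Delta$-ary tree of height $h$ whose edges entering depth $\ell$ have length $\omega^{1-\ell}$. Assume $\omega\ge2H_\Delta$, where $H_\Delta$ is the harmonic number. For any $n$ servers and any fixed sequence of $n$ requests at the leaves, the Random-Subtree online matching algorithm has expected cost at most

$$6H_\Delta\sum_{\ell=1}^h\omega^{1-\ell}\sum_{v\text{ at depth }\ell}(R(v)-S(v))^+.$$

Here $R(v)$ and $S(v)$ count the requests and servers below $v$.

Choose an integer constant $\omega$ satisfying this condition with $\Delta=\omega^{2d}$. Take the tree of nested grids on $Q\times Q$ with sides $\omega^{-\ell}$, where $\Delta^h\le n<\Delta^{h+1}$. The samples are the servers. Euclidean distance in $Q\times Q$ is at most $\sqrt{2d}$ times the sum of the tree distance and $\omega^{-h}$.

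Before corruption, $R(v)-S(v)$ has mean zero and variance at most $2\sum_iP_i(v)$. By Cauchy–Schwarz, the inner sum at depth $\ell$ has expectation at most $\sqrt{2n\Delta^\ell}$. Corruption adds at most $k$ to it. Thus

$$\mathbb EM=O\Big(n\omega^{-h}+\sum_{\ell=1}^h\omega^{-\ell}\big(k+\sqrt n\,\omega^{d\ell}\big)\Big)=O(n^{1-1/(2d)}+k).$$

**Lower bound without corruption.** Let $A=[0,\frac13]^d$ and $B=[\frac23,1]^d$. The first $\lceil n/2\rceil$ requests are uniform on $A\times B$. The others, the *returns*, are uniform on $B\times A$. By Lemma 1 and (F2), $\mathbb E\,D(\mathrm{OPT})=O(n^{1-1/d}\log n)$.

View the gaps present before the first return as $\lceil n/2\rceil$ points of $Q\times Q$. By a volume bound, each return is at distance $\Omega(n^{-1/(2d)})$ from all these points with probability at least $1/2$.

If such a return ends up alone in its gap, its two legs have total length $\Omega(n^{-1/(2d)})$. Otherwise it is adjacent to another return, and the leg between them has length at least $1/3$. Each leg is counted at most twice, so the regret is $\Omega(n^{1-1/(2d)})$.

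**Lower bound with corruption.** Let $p=\lfloor k/4\rfloor$, and let $u_0,u_1,v_0,v_1$ be distinct corners of $Q$. We use point distributions.

The first batch consists of $p$ copies each of $(u_0,v_0)$ and $(u_1,v_1)$. For a fair bit $\sigma$, the second batch consists of $p$ copies each of $(v_0,u_\sigma)$ and $(v_1,u_{1-\sigma})$. Its samples are all replaced by a fixed value, which hides $\sigma$. All remaining requests are $(u_0,u_0)$, and deleting them from a tour does not increase its deadheading. For either value of $\sigma$, the optimal deadheading is $O(1)$.

After the first batch there are $2p$ gaps, each from some $v_i$ to some $u_j$. With probability $1/2$, the pair $(v_i,u_j)$ does not occur in the second batch. In that case the gap ends with deadheading at least 1, whether it receives zero, one, or several second-batch requests. So for some value of $\sigma$, the regret is at least $p-O(1)$.

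The larger of the two lower bounds is $\Omega(n^{1-1/(2d)}+k)$. □
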